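# Multipath Private Communication via Random Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob share no key and are joined by $n$ paths. In each time interval they can use $t_a\ge1$ and $t_b\ge1$ paths, while a passive, computationally unbounded Eve adaptively taps $t_e$. Ahmadi and Safavi-Naini showed that private message transmission with vanishing error and leakage is possible in one round if $t_e<t_b$ and in two rounds if $t_e<n$. They obtained explicit rates from three schemes built on algebraic-geometric secret sharing. We give a short, self-contained proof of this result. Rotating the paths by a random offset turns any eavesdropper into an erasure channel, against which one binary matrix suffices. Our protocols use the same numbers of rounds, have zero decoding error, and exceed each of the three rates wherever its formula applies. We also reprove that the connectivity conditions are necessary. The accompanying capacity upper bound $1-t_e/n$ fails in general when listeners can recognize idle paths, as the model allows. We give a counterexample and a corrected bound. Perfect secrecy is not treated.

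**Keywords:** Private message transmission, information-theoretic security, multipath communication, erasure wiretap channel

## 1 Introduction

An eavesdropper with unlimited computing power may still be unable to watch every route of a network or every frequency of a radio link. Ahmadi and Safavi-Naini [1] showed that this limitation can replace a shared key. They studied private message transmission (PMT) when the sender, the receiver and the eavesdropper each reach only some of the paths, and may change paths after every $\lambda$ bits. Their main result concerns asymptotically perfect (AP) PMT, where error and leakage vanish as the message grows. With interaction, a positive rate is possible even if the communicants reach one path each and Eve reaches all but one.

Their proof uses the secret sharing schemes of Chen and Cramer [5] on the curves of Garcia and Stichtenoth [9]. It has three constructions, each with two sharing schemes and its own analysis. In this paper we derive the result from linear algebra over $\mathbb F_2$ and a binomial tail bound.

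### 1.1 Our work: AP-PMT from an erasure code

Write $t=\min(t_a,t_b)$, $\beta=t_e/n$ and $\Delta=(2^{\lambda/2-2}-0.25)^{-1}$. Theorems 4, 5 and 6 of [1] give AP-PMT at the rates

$$R_i=\frac{1-\beta-\Delta}{1+\xi_i},\qquad \xi_i=\frac{\log(en/t)}{\lambda\rho_i},\qquad i=1,2,3,\tag{1}$$

with $\rho_i$ as in Table 1. The number $\rho_i$ bounds the rate of a key-establishment stage, and the formula applies when it is positive. These three theorems and the matching impossibility statements are the result we reprove.

**Table 1.** Connectivity conditions and key rates.

| $i$ | Condition | Rounds | Key rate $\rho_i$ in [1] | Key rate here |
|---|---|---|---|---|
| 1 | $t_e<t$ | 1 | $1-\dfrac{t_e}{t}-\Delta$ | $\rho_\to=1-\dfrac{t_e}{t_b}$ |
| 2 | $t_e<t_b$ | 1 | $\dfrac{t_b-t_e}{\max(t_a,t_b)}-\Delta$ | $\rho_\to$ |
| 3 | $t_e<n$ | 2 | $\dfrac{1-\beta-\Delta}{\frac n{t_a}+\frac1\lambda\log\frac{en^2}{t_at_b}}$ | $\rho_\leftrightarrow=\dfrac{1-\beta}{\frac n{t_a}+\frac1\lambda\log\frac{en}{t_a}}$ |

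**The idea.** The sharing schemes in [1] protect against *every* small set of captured shares. With shares of fixed size, this is what calls for algebraic geometry. We only need protection against a *random* set.

Split the message into lanes, and send the $i$-th symbol of lane $j$ on path $W_i+j \bmod m$, where the offset $W_i$ is uniform. Whatever Eve does, she catches the symbols of a given lane independently with probability $t_e/m$. We encode each lane against this erasure channel and take a union bound over the lanes, so their dependence never has to be analyzed.

One lemma then covers every stage. The stages differ only in how the receiver finds the symbols: by listening everywhere, by guessing and reporting, or by knowing the offsets.

**Rates.** Under the conditions of Table 1 we achieve $(1-\beta)/(1+\ell/\rho)$, where $\ell=(\log n)/(t\lambda)$ and $\rho$ is the key rate in the last column (Theorem 1). This exceeds (1). Repeating the last stage achieves every positive rate below $1-\beta-\ell$.

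**Scope.** Corollaries 3 and 4 of [1] pair the rates (1) with the upper bound $1-\beta$. That bound cannot be reproved as stated, because the choice of paths can itself carry secret information. We give a counterexample, prove the bound when the paths in use are fixed in advance, and prove $1-\beta+\log(2n)/\lambda$ in general. The results of [1] on perfect secrecy are neither used nor reproved.

### 1.2 Related work

**Multipath transmission.** Secure transmission over disjoint paths goes back to Dolev et al. [7]. Our model comes from [1], as does the plan of establishing a key and then using it to select paths. We know of no other proof of the rates (1). Agarwal et al. [2] cycle through paths to defeat taps that stay fixed. Path hopping against a moving adversary is studied in [14].

**Wiretap coding.** Our coding tools are classical. Lemma 1 is the random coding argument for the erasure channel [8]. The encoder is the coset code of Wyner [17] and Ozarow and Wyner [13], and its rank criterion is applied to erasure wiretap channels by Thangaraj et al. [16]. Lin et al. [11] use statistical secrecy to obtain secret sharing with one-bit shares. Their construction reaches the optimal rate for non-adaptive adversaries and a constant fraction of it for adaptive ones. Our simplification lies in the rotation and the lane-by-lane coding, which make Eve's adaptivity irrelevant to what she catches in any one lane.

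**Key agreement.** Our two-round key stage is a one-path variant of the one in [1]. It belongs to the family of public-discussion protocols [12], and is close to key generation from acknowledged packets [6] and to uncoordinated frequency hopping [15]. Letting one block supply the key for the next is also a known device; see, for example, [3].

### Notation

Logarithms are binary, $SD$ is statistical distance, and $\Sigma=\mathbb F_2^\lambda$ is the set of *symbols*. The parameters $n,t_a,t_b,t_e,\lambda$ stay fixed in all asymptotic statements.

## 2 Preliminaries

The only outside result we need is Hoeffding's inequality [10]: a binomial variable with $N$ trials falls at least $a$ below its mean with probability at most $e^{-2a^2/N}$.

**Lemma 1.** *Fix $0\le p<1$ and let $N=\lceil (k+k^{2/3})/(1-p)\rceil$. For all large $k$ there is a binary $k\times N$ matrix $H$ of rank $k$ with the following property. If each column is deleted independently with probability $p$, the remaining columns have rank $k$ except with probability $\eta_k=e^{-\Omega(k^{1/3})}$.*

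*Proof.* See Appendix A.

We regard $H$ as a linear map $\Sigma^N\to\Sigma^k$.

## 3 Problem Description

### 3.1 The multipath setting

We use the setting of [1], with $1\le t_a,t_b\le n$. (If $t_a$ or $t_b$ is zero, Alice cannot reach Bob.) Time is divided into intervals, and a public schedule names the sender of each.

In an interval, Alice, Bob and Eve select at most $t_a$, $t_b$ and $t_e$ paths respectively. Each choice may depend on that party's private coins and earlier observations. The sender selects at least one path and puts one symbol on each. A listener obtains the symbol on each path it selected, or $\bot$ if that path is idle. Eve is passive.

A *round* is a maximal run of intervals with the same sender. A protocol is *one-way* if only Alice sends. Its *cost* is the largest number of bits sent in any execution.

### 3.2 PMT, keys and secrecy capacity

**Definition 1** ([1]). A $(K,c,\delta,\epsilon)$-PMT protocol sends any $K$-bit message at cost at most $c$, and Bob errs with probability at most $\delta$. For every strategy of Eve and every two messages, her views are within statistical distance $\epsilon$.

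An *AP-PMT family* is a sequence of such protocols in which $K$ increases and $\delta,\epsilon$ tend monotonically to zero. Its rate is $\inf K/c$. The *capacity* $C_{\sim0}$ is the supremum of these rates.

**Definition 2.** A rate $R>0$ is *achievable* if for all large $K$ there is a $(K,\,K/R+o(K),\,0,\,o(1))$-PMT protocol.

A *key rate* $\rho>0$ is achievable if for all large $L$ there is a protocol of cost $L/\rho+o(L)$ in which Alice and Bob always output the same $L$-bit string $\kappa$, and

$$SD\big((\kappa,V),(U,V)\big)=o(1)$$

uniformly over Eve's strategies. Here $V$ is her view and $U$ is an independent uniform string.

Two remarks connect these notions.

- If $R$ is achievable, then for every $R'<R$ and $\epsilon>0$ there is an AP-PMT family of rate at least $R'$, with zero error and leakage at most $\epsilon$. Discard the short message lengths, and replace each leakage bound by the supremum of those from that length on.
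- A zero-error PMT protocol with leakage $\epsilon$, run on a uniform message, yields a key with $SD((\kappa,V),(U,V))\le\epsilon$, by convexity of $SD$. So an achievable rate is also an achievable key rate.

## 4 AP-PMT in the general multipath setting

### 4.1 The rotation scheme

Let $1\le r\le m\le n$ and $t_e<m$. Label the first $m$ paths by $\mathbb Z_m$, and take $H$ and $N$ from Lemma 1 with $p=t_e/m$.

*Scheme $\mathrm{Rot}(m,r)$.* The message is $(s_0,\dots,s_{r-1})$, with each $s_j\in\Sigma^k$.

1. Independently for each *lane* $j$, the sender picks a uniform solution $X_j\in\Sigma^N$ of $HX_j=s_j$.
2. In interval $i=1,\dots,N$, the sender puts the $i$-th symbol of $X_j$ on path $W_i+j$, for every $j$. The *offsets* $W_i\in\mathbb Z_m$ are uniform and independent of each other and of everything else.

The scheme carries $r\lambda k$ bits at cost $r\lambda N$, and $k/N\to1-t_e/m$. A receiver who obtains $X_j$ computes $s_j=HX_j$.

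**Lemma 2.** *In $\mathrm{Rot}(m,r)$, for every strategy of Eve, her views of any two messages are within statistical distance $r\eta_k$.*

*Proof.* See Appendix B.

### 4.2 Key establishment

*One-round scheme, for $t_e<t_b$.* Alice runs $\mathrm{Rot}(t_b,1)$ with offsets of her own choosing. Bob listens on all $t_b$ paths.

*Two-round scheme, for $t_e<n$.* Take $H$ and $N$ for $p=\beta$, and let $M=\lceil (n/t_a)(N+N^{2/3})\rceil$.

1. In each interval $i=1,\dots,M$, Bob sends a fresh uniform symbol $Y_i$ on a fresh uniform path. Alice listens on a fresh uniform set of $t_a$ paths.
2. Let $J$ be the set of the first $N$ intervals in which Alice heard a symbol, or "fail" if there were fewer. She sends $J$ in the clear on path $0$. The key is $H(Y_i)_{i\in J}$, or zero if $J$ is "fail".

**Lemma 3.**

*(a) If $t_e<t_b$, then $\rho_\to=1-t_e/t_b$ is achievable in one round, both as a rate and as a key rate.*

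*(b) If $t_e<n$, then the key rate*

$$\rho_\leftrightarrow=\frac{1-\beta}{n/t_a+\lambda^{-1}\log(en/t_a)}$$

*is achievable in two rounds, the second sent by Alice.*

*Proof.* See Appendix C.

### 4.3 Coordinated PMT

Let $t_e<n$, and take $H$ and $N$ for $p=\beta$.

*Coordinated scheme.*

1. Alice and Bob establish a key $\kappa$ of $L=\lceil N\log n+\sqrt N\rceil$ bits, read as an integer. Let $W_1,\dots,W_N$ be the base-$n$ digits of $\kappa\bmod n^N$.
2. Alice runs $\mathrm{Rot}(n,t)$ with these offsets. In interval $i$, Bob listens on paths $W_i,\dots,W_i+t-1$.

Recall that $\ell=(\log n)/(t\lambda)$.

**Lemma 4.** *Let $t_e<n$. If the key rate $\rho$ is achievable with the last round sent by Alice, then the rate*

$$R(\rho)=\frac{1-\beta}{1+\ell/\rho}$$

*is achievable with the same number of rounds.*

*Proof.* See Appendix D.

Lemmas 3 and 4 together give the main theorem.

**Theorem 1.** *If $t_e<t_b$, the rate $R(\rho_\to)$ is achievable in one round. If $t_e<n$, the rate $R(\rho_\leftrightarrow)$ is achievable in two rounds. In both cases Bob never errs.*

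Both conditions are necessary.

**Proposition 1.** *There is no one-way AP-PMT family if $t_e\ge t_b$, and no AP-PMT family at all if $t_e=n$.*

*Proof.* See Appendix E.

### 4.4 Comparison with the earlier rates

Since $\log t\le t\log e$, we have $\log n=\log(n/t)+\log t\le t\log(en/t)$. Hence $\ell\le\lambda^{-1}\log(en/t)$.

Table 1 shows that $\rho_1,\rho_2<\rho_\to$ and $\rho_3<\rho_\leftrightarrow$ whenever the left-hand sides are positive. So in each row $\ell/\rho\le\xi_i$. As $\Delta>0$, it follows that $R(\rho)>R_i$. The first remark after Definition 2 now gives the following.

**Corollary 1** (Theorems 4–6 of [1]). *Let $i\in\{1,2,3\}$ with $\rho_i>0$, and let $\epsilon>0$. There is an AP-PMT family of rate greater than $R_i$, with zero error and leakage at most $\epsilon$. It uses one round if $i=1,2$ and two rounds if $i=3$.*

With Proposition 1, this also gives the lower bounds and the zero-capacity cases in Corollaries 3 and 4 of [1].

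### 4.5 Implication to capacity

The rest of this section is not needed for the proof above.

An achievable rate is an achievable key rate, so Lemma 4 can be applied repeatedly without adding rounds. Each application maps $x=1/\rho$ to $(1+\ell x)/(1-\beta)$. If $\ell<1-\beta$, this map is a contraction with fixed point $1/(1-\beta-\ell)$.

**Corollary 2.** *Every positive rate below $1-\beta-\ell$ is achievable in two rounds, and in one round if $t_e<t_b$.*

We turn to the upper bound. The *pattern* of an execution records which paths are busy in each interval.

**Proposition 2.** *Every setting satisfies $C_{\sim0}\le1-\beta+\log(2n)/\lambda$. An AP-PMT family in which each protocol has a single fixed pattern has rate at most $1-\beta$.*

*Proof.* See Appendix F.

The extra term cannot be dropped. Our counterexample uses the familiar idea of index modulation, in which data is carried by the choice of channel.

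**Proposition 3.** *For $(n,t_a,t_b,t_e)=(5,2,5,1)$ and any $\lambda$, the rate $1-\beta+1/(2\lambda)$ is achievable in one round.*

*Proof.* See Appendix G.

## 5 Practical Consideration

**The examples of [1].** The multiple-frequency example has $(n,t_a,t_b,t_e,\lambda)=(70,4,4,35,104)$ and rate 17% in [1]. Corollary 2 gives more than 48% for long messages. In the multiple-route example, $t_b=n=10$ and $t_e=8$, and Lemma 3(a) recovers the rate of 20%. As in [1], these rates count transmitted bits rather than elapsed time.

**Efficiency.** The communicants need not search for $H$. They can reuse a short public seed, as in [4].

Let $b=\lceil k^{1/3}\rceil$. Alice samples a uniform matrix $G$ of rank $b$, with the dimensions that Lemma 1 prescribes for $b$ rows. She sends it in the clear at the start of her round, at cost $O(k^{2/3})$. Let $H$ be block diagonal with $\lceil k/b\rceil$ copies of $G$. It has $k+o(k)$ rows and $k/(1-p)+o(k)$ columns, so no rate changes. In Bob's round only its dimensions are needed.

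Conditioning on full rank can only lower the failure probability computed in Appendix A. By a union bound over the blocks, $H$ therefore fails with probability at most $k\,e^{-\Omega(b^{1/3})}=o(1)$, on average over $G$. The proof of Lemma 2 applies to each fixed $G$, known to Eve, and we average its bound. With this choice, the protocols of Theorem 1 run in expected polynomial time.

## 6 Conclusion and Future Work

The AP-PMT rates of Ahmadi and Safavi-Naini follow from one observation: under a uniform rotation, each lane leaks through an erasure channel that Eve cannot influence. For $t_e<n$, and for one-way protocols when $t_e<t_b$, the capacity lies between $1-\beta-(\log n)/(t\lambda)$ and $1-\beta+\log(2n)/\lambda$. We leave its exact value open. By Proposition 3, the answer must account for the information carried by the choice of paths.

## A Proof of Lemma 1

Choose $H$ uniformly. The number $u$ of remaining columns has mean at least $k+k^{2/3}$. By Hoeffding's inequality, $u\ge k+\frac12k^{2/3}$ except with probability $e^{-\Omega(k^{1/3})}$.

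These columns have rank below $k$ only if some nonzero vector of $\mathbb F_2^k$ is orthogonal to all of them. Given $u$, this has probability at most $2^{k-u}$. So the failure probability, averaged over $H$, is $e^{-\Omega(k^{1/3})}$. Fix an $H$ that does at least as well as the average. For large $k$ it fails with probability less than $1$, so it has rank $k$. ∎

## B Proof of Lemma 2

We only help Eve by letting her tap exactly $t_e$ of the $m$ paths in every interval, and by revealing $W_i$ when interval $i$ ends. By convexity we may fix her coins. Her view $v$ then consists of the offsets $w$ and the symbols $z$ that she caught. It determines her taps, and hence the set $E_j$ of intervals in which she caught lane $j$. Call $v$ *good* if, for every $j$, the columns of $H$ outside $E_j$ have rank $k$.

**Good views do not depend on the message.** By induction on the intervals, the view equals $v$ exactly when $W=w$ and each $X_j$ agrees with $z$ on $E_j$. If $v$ is good, every assignment to the coordinates in $E_j$ extends to the same number of solutions of $HX_j=s_j$. Therefore

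$$\Pr[v]=m^{-N}\prod_j|\Sigma|^{-|E_j|}$$

for every message.

**Bad views are rare.** Fix a lane $j$. Given the past, Eve's taps in interval $i$ are determined and $W_i+j$ is uniform. So she catches this lane with conditional probability exactly $t_e/m$. Hence $E_j$ contains each interval independently with that probability. By Lemma 1 and a union bound over the lanes, the view is bad with probability at most $r\eta_k$.

The view distributions of any two messages agree on good views, so their distance is at most $r\eta_k$. ∎

## C Proof of Lemma 3

**(a)** Pad the $K$-bit message to $k=\lceil K/\lambda\rceil$ symbols. Bob hears all of $X_0$ and decodes it. The leakage is at most $\eta_k$ by Lemma 2, and the cost is $\lambda N=K/\rho_\to+o(K)$.

**(b)** Take $k=\lceil L/\lambda\rceil$ and truncate the key to $L$ bits. The two parties always compute the same key.

**Secrecy.** Whatever Bob's symbols and paths are, Alice hears each interval independently with probability $t_a/n$. So $J$ is independent of Bob's symbols, Bob's paths and Eve's coins. By Hoeffding's inequality it is "fail" with probability $o(1)$.

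Condition on any other value of $J$. A uniform vector $X\in\Sigma^N$ is a uniform solution of $HX=s$ for a uniform $s$. Hence the intervals in $J$ form a run of $\mathrm{Rot}(n,1)$ on a uniform message, and that message is the key. The other intervals of the first round are independent of this run and can be counted among Eve's coins. The second round is determined by $J$. Lemma 2 and the second remark after Definition 2 now give

$$SD\big((\kappa,V),(U,V)\big)\le\eta_k+o(1).$$

**Key rate.** There are $\binom MN+1$ possible values of $J$, and $\binom MN\le(eM/N)^N$. The cost is therefore at most

$$\lambda M+N\log\frac{eM}N+O(1)=\lambda N\Big(\frac n{t_a}+\frac1\lambda\log\frac{en}{t_a}\Big)+o(N).$$

Since $\lambda N=L/(1-\beta)+o(L)$, this equals $L/\rho_\leftrightarrow+o(L)$. ∎

## D Proof of Lemma 4

Pad the $K$-bit message to $t$ lanes of $k=\lceil K/(t\lambda)\rceil$ symbols.

**Reliability.** Bob knows the offsets, so he receives every $X_j$. Alice sends the last round of the key stage, so the second stage adds no round.

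**Secrecy.** A uniform $L$-bit integer reduced modulo $n^N$ is within $n^N/2^L\le2^{-\sqrt N}$ of uniform. So, jointly with Eve's view of the key stage, the offsets are within $o(1)$ of uniform offsets independent of that view. Replacing them by such offsets changes her final view by $o(1)$, for each message. After the replacement, her view of the key stage counts among her coins, and Lemma 2 applies. The leakage is at most $t\eta_k+o(1)$.

**Secrecy rate.** The cost is

$$t\lambda N+\frac{N\log n}\rho+o(N)=t\lambda N\Big(1+\frac\ell\rho\Big)+o(N),$$

and $t\lambda N=K/(1-\beta)+o(K)$. ∎

## E Proof of Proposition 1

Run a $(K,c,\delta,\epsilon)$-PMT protocol on a uniform message $S$. The *transcript* $\tau$ records everything sent on all paths. We use two facts.

1. *Some function $D$ satisfies $\Pr[D(\tau)=S]\ge1-\delta$.* A transcript occurs exactly when Alice's message and coins are consistent with it and, separately, Bob's coins are consistent with it. So Bob's coins are independent of $S$ given $\tau$. His output is a function of $\tau$ and his coins, and we fix the best coins for each $\tau$.
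2. *A list of at most $\Lambda$ messages computed from Eve's view contains $S$ with probability at most $\Lambda2^{-K}+\epsilon$.* Indeed, $(S,V)$ is within $\epsilon$ of a pair in which the message is independent of the view.

If $t_e=n$, Eve sees $\tau$ and computes $D(\tau)$. If the protocol is one-way and $t_e\ge t_b$, she runs Bob's program with her own coins. In both cases fact 2 gives $1-\delta\le2^{-K}+\epsilon$, which no AP-PMT family satisfies for large $K$. ∎

## F Proof of Proposition 2

Suppose that a $(K,c,\delta,\epsilon)$-PMT protocol has at most $T$ patterns, and that $\delta+\epsilon\le\gamma/4$ for some $0<\gamma\le1$.

Let Eve tap a fresh uniform set of $t_e$ paths in every interval. She misses at most $(1-\beta)c$ bits in expectation. By Markov's inequality, she misses at most $B=(1-\beta+\gamma)c$ bits with probability at least $\gamma/(1-\beta+\gamma)\ge\gamma/2$.

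She lists $D(\tau)$ for every transcript $\tau$ that agrees with her view and in which she missed at most $B$ bits. The list has at most $T2^B$ entries. The two facts of Appendix E give $\gamma/2-\delta\le T2^{B-K}+\epsilon$, and hence

$$K\le(1-\beta+\gamma)c+\log T+\log(4/\gamma).$$

A pattern is described by giving, for each of at most $c/\lambda$ symbols, its path and whether it is the last of its interval. So $T\le2(2n)^{c/\lambda}$ always, and $T=1$ for a fixed pattern. Let $K\to\infty$ along the family, which forces $c\to\infty$, and then let $\gamma\to0$. ∎

## G Proof of Proposition 3

Alice runs $\mathrm{Rot}(5,2)$ with offsets of her own choosing and one change. In interval $i$ she sends lane $1$ on path $W_i+d_i$, where $d_i\in\{1,2\}$ encodes an extra message bit.

**Reliability.** Bob listens on all five paths and finds two busy ones, $a$ and $b$. Exactly one of $a-b$ and $b-a$ lies in $\{1,2\}$ modulo $5$. This identifies both lanes and $d_i$.

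**Secrecy.** Given the past and $X_0,X_1$, the path that Eve taps carries lane $0$, lane $1$ or nothing with probabilities $1/5$, $1/5$ and $3/5$, whatever $d_i$ is. Her view is therefore distributed as in $\mathrm{Rot}(5,2)$, for every choice of the extra bits. By Lemma 2 the leakage is at most $2\eta_k$.

**Secrecy rate.** The protocol sends $2\lambda k+N$ bits at cost $2\lambda N$, and shorter messages are padded. The ratio tends to $4/5+1/(2\lambda)=1-\beta+1/(2\lambda)$. ∎
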